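\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\def\mR{\mathbb{R}}
\def\bE{\mathbf{E}}
\def\bP{\mathbf{P}}
\def\bD{\mathbf{D}}
\def\rT{\mathrm{T}}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\eps{\epsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Ent}{Ent}

\title{A Change-of-Measure Proof of Entropy Bounds for\\
Invariant Measure Perturbations in Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits Vladimirov's bounds for the invariant probability density
function (PDF) of a diffusion whose driving noise has a state-dependent drift.
For sufficiently smooth coefficients of at most linear growth and positive
$C^2$ invariant PDFs, we give a short proof that the logarithmic Dirichlet form
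of the ratio of the actual and nominal PDFs is at most four times the mean
square of the noise drift. The proof computes the mean and the exponential
moment of one random variable and applies Fatou's lemma. It involves no
integration by parts, and the decay and moment conditions previously imposed on
the PDF ratio are not needed. Under uniform ellipticity, strong logarithmic
concavity of the nominal PDF and a quadratic-exponential moment condition on the
noise drift, the relative entropy bound then follows from the logarithmic Sobolev
and Jensen inequalities.

\medskip\noindent
\emph{Key words:} diffusion process; uncertain noise; invariant measure; change
of measure; logarithmic Dirichlet form; relative entropy.
\end{abstract}

\section{Introduction}

When the Wiener process driving a stochastic differential equation (SDE) is
corrupted by a state-dependent drift $h$, the invariant PDF of the system moves
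from its nominal value $p_*$ to another PDF $p$. The latter is rarely available
in closed form, so that robustness analysis relies on estimates for the ratio
$r:=p/p_*$ in terms of $h$.

The central result of Vladimirov \cite[Theorem 3]{V} is the logarithmic Dirichlet
form bound
\begin{equation}
\label{main}
  \bE(|\psi|^2)\leqslant 4\bE(|h|^2),
  \qquad
  \psi:=g^\rT\nabla\ln r,
\end{equation}
where $g$ is the dispersion matrix of the system and the averaging is over $p$.
Its proof applies a logarithmic transformation to the generator and then uses two
Green formulas for the Fokker-Planck-Kolmogorov equations (FPKEs). These steps are
justified by three moment conditions and two decay conditions at infinity, and
four of the five involve the unknown function $r$. For uniformly elliptic systems
with a strongly log-concave $p_*$, the inequality (\ref{main}) leads in
\cite[Theorem 6]{V} to a bound on the relative entropy $\bD(p\|p_*)$ through
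nominal quadratic-exponential moments of $h$, provided they are finite to a
sufficiently high order. This second step uses an entropy-constrained maximisation
problem, its dual, and the inverse of a Bregman divergence.

The present paper proves both theorems under the smoothness, growth and
positivity assumptions of Section~\ref{sec:sys}, which follow from the standing
assumptions of \cite{V}. We consider the increment of $\ln r$ along a stationary
trajectory over $[0,t]$, less the log-likelihood ratio of the noise. This random
variable $\xi_t$ has $\bE\re^{\xi_t}=1$ because $p_*$ is invariant, and
$\bE\xi_t=-\frac t2\bE(|h|^2)$ because $p$ is invariant. Fatou's lemma for
$(\re^{\xi_t}-1-\xi_t)/t\geqslant0$, as $t\to0+$, then gives (\ref{main}). No
second derivative has to be computed, no boundary term appears, and the four
conditions on $r$ are dropped. The tools are Ito's lemma and Girsanov's theorem,
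both of which already serve in \cite{V} to interpret the result in terms of
entropy. In the second step, the optimisation argument is replaced by one
application of Jensen's inequality. As in \cite{V}, the Bakry-Emery logarithmic
Sobolev inequality is quoted for that step. It plays no part in proving
(\ref{main}).

Estimates of the type (\ref{main}) predate \cite{V}. For nondegenerate diffusions
with rougher coefficients, they were obtained analytically by Bogachev and
R\"ockner \cite{BR} and by Bogachev, Kirillov and Shaposhnikov
\cite{BKS14,BKS17}. Wainwright \cite[Lemma 9]{Wai} gives a short derivation for
Langevin dynamics, assuming that integration by parts is permitted. That
calculation is indeed brief once its boundary terms are assumed to vanish, and
Section~\ref{sec:flow} reduces it to two identities in the general case. Our
argument is closer in spirit to F\"ollmer's entropy approach to time reversal
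\cite{F} (see also \cite{CCGL}), where $g(\psi-h)$ would appear as the difference
of the reversed drifts, although we construct no reversed process. Testing a
stationary law with an increment over a short time goes back to Donsker and
Varadhan \cite{DV}, and $\bE\re^{\xi_t}=1$ has the form of an integral fluctuation
relation \cite{S}. Related uses of path-space entropy and large deviation rates
can be found in \cite{BRB,HPST}. The way we combine the logarithmic Sobolev and
Jensen inequalities is also known: it occurs in Bobkov and G\"otze \cite{BG}, and
Wang \cite[Theorem 2.3]{Wang} has a bound of the resulting form for reversible
nominal systems. What we have not found in earlier work is the derivation of
(\ref{main}) from the two moments of $\xi_t$.

Section~\ref{sec:sys} fixes the setting. Section~\ref{sec:bound} contains the
entire proof of (\ref{main}). Section~\ref{sec:flow} treats the case of equality,
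and Section~\ref{sec:ent} proves the entropy bound. Section~\ref{sec:lin} checks
the results on a Gaussian example, and Section~\ref{sec:conc} concludes.

\section{Stochastic Systems and Their Invariant Measures}
\label{sec:sys}

Let $V$ be an $\mR^m$-valued standard Wiener process, independent of the initial
state $X_0$. The actual and nominal systems are, respectively,
\begin{align}
\label{act}
  \rd X_t&=f_h(X_t)\rd t+g(X_t)\rd V_t,
  \qquad f_h:=f+gh,\\
\label{nom}
  \rd X_t&=f(X_t)\rd t+g(X_t)\rd V_t.
\end{align}
Throughout the paper, $f\in C^1(\mR^n,\mR^n)$, $g\in C^2(\mR^n,\mR^{n\times m})$,
$h\in C^1(\mR^n,\mR^m)$, and the maps $f$, $g$, $f_h$ grow at most linearly (in
\cite{V} they are Lipschitz). Each SDE therefore has a pathwise unique
nonexploding solution for every initial distribution. The diffusion matrix
$D:=gg^\rT$ may be singular.

We assume that (\ref{act}) and (\ref{nom}) have everywhere positive invariant
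PDFs $p$ and $p_*$ of class $C^2$. The symbol $\bE$ denotes expectation for
(\ref{act}) started from $p$, and $\bE_*$ denotes that for (\ref{nom}) started
from $p_*$. For a function on $\mR^n$, they denote its averages over $p$ and
$p_*$.

In \cite{V}, the invariant PDFs are introduced through the steady-state FPKEs
$\Div J=\Div U=0$ for the probability fluxes
\begin{equation}
\label{JU}
  J:=pf_h-\tfrac12\Div(pD),
  \qquad
  U:=p_*f-\tfrac12\Div(p_*D),
\end{equation}
where the divergence of a matrix is taken row by row. For $C^2$ PDFs, this is
equivalent to invariance, a standard fact which is also used in
\cite[Eq.~(32)]{V}. One direction is Ito's lemma. The other is Echeverr\'{\i}a's
criterion \cite[Chapter 4, Theorem 9.17]{EK}: for a well-posed SDE with continuous
coefficients and generator $\mathcal L$, a probability measure is invariant if
$\mathcal L\varphi$ has zero mean over it for all $\varphi\in C_c^\infty(\mR^n)$.

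The log-likelihood ratio of the noise over $[0,t]$ is
\[
  \ell_t:=\int_0^t h(X_s)^\rT\rd V_s+\frac12\int_0^t|h(X_s)|^2\rd s.
\]
If $\bE(|h|^2)<+\infty$, the first integral is a square integrable martingale.
Hence $\ell_t$ is integrable, and its mean (the noise relative entropy) is
\begin{equation}
\label{R}
  \bE\ell_t=\frac t2\bE(|h|^2).
\end{equation}

\section{Logarithmic Dirichlet Form Bound}
\label{sec:bound}

Let the actual system (\ref{act}) start from $p$, and put
\begin{equation}
\label{xi}
  \xi_t:=\ln r(X_t)-\ln r(X_0)-\ell_t.
\end{equation}

\begin{lem}
\label{lem:id}
Suppose $\bE(|h|^2)<+\infty$. Then, for every $t>0$,
\begin{equation}
\label{id}
  \bE\re^{\xi_t}=1,
  \qquad
  \bE\xi_t=-\frac t2\bE(|h|^2).
\end{equation}
\end{lem}

\begin{proof}
The weight $\re^{-\ell_t}/r(X_0)$ turns the actual stationary process into the
nominal one. To be precise, let $\tau_k:=\inf\{s\geqslant0:|X_s|\geqslant k\}$,
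so that $h(X_s)$ is bounded for $s<\tau_k$, and reweight the probability measure by
$\re^{-\ell_{t\wedge\tau_k}}/r(X_0)$. The factor $1/r(X_0)$ changes the initial PDF
to $p_*$. By Girsanov's theorem \cite[Section 3.5]{KS}, the other factor makes
$V_s+\int_0^{s\wedge\tau_k}h(X_u)\rd u$ a standard Wiener process on $[0,t]$,
independent of $X_0$. Up to time $\tau_k$, the process $X$ obeys (\ref{nom}) with
this input, and so, by uniqueness,
\[
  \bE(\re^{\xi_t};\,\tau_k>t)=\bE_*(r(X_t);\,\tau_k>t).
\]
Since neither system explodes and $p_*$ is invariant, monotone convergence gives
$\bE\re^{\xi_t}=\int p_*r\,\rd x=1$.

In view of (\ref{R}), it remains to show that $Y:=\ln r(X_t)-\ln r(X_0)$ has zero
mean. Clipping $\ln r$ to $[-k,k]$ replaces $Y$ by a bounded variable $Y_k$, which
has zero mean because $X_0$ and $X_t$ have the same law. The positive and negative
parts satisfy $Y_k^\pm\uparrow Y^\pm$, whence $\bE Y^+=\bE Y^-$. This common value
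is finite because $Y=\xi_t+\ell_t\leqslant\re^{\xi_t}+\ell_t$.
\end{proof}

The following theorem contains \cite[Theorem 3]{V}. It retains only one of the five
conditions used there, without which (\ref{main}) is trivially true.

\begin{thm}
\label{th:dev}
Suppose $\bE(|h|^2)<+\infty$. Then
\begin{equation}
\label{dev}
  \bE(|\psi-h|^2)\leqslant\bE(|h|^2),
\end{equation}
and consequently $\bE(|\psi|^2)\leqslant4\bE(|h|^2)$.
\end{thm}

\begin{proof}
Put $\sigma:=\psi-h$. By Ito's lemma,
\[
  \xi_t=\sigma(X_0)^\rT V_t
  +\int_0^t(\sigma(X_s)-\sigma(X_0))^\rT\rd V_s
  +\int_0^t a(X_s)\rd s,
\]
with a continuous function $a$ whose form is irrelevant. As $t\to0+$, path
continuity shows that, almost surely, the last integral is $O(t)$ and the
stochastic integral has quadratic variation $o(t)$. Both integrals are therefore
$o(\sqrt t)$ in probability, and $\xi_t/\sqrt t$ converges in law to
$\zeta:=\sigma(X_0)^\rT V_1$. Hence the nonnegative variables
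$(\re^{\xi_t}-1-\xi_t)/t$ converge in law to $\zeta^2/2$. Fatou's lemma and
(\ref{id}) yield
\[
  \frac12\bE(|\sigma|^2)=\frac12\bE(\zeta^2)
  \leqslant\liminf_{t\to0+}\frac{\bE(\re^{\xi_t}-1-\xi_t)}{t}
  =\frac12\bE(|h|^2).
\]
This is (\ref{dev}), and (\ref{main}) follows from
$|\psi|^2\leqslant2|\sigma|^2+2|h|^2$.
\end{proof}

\section{Achievability of the Bound}
\label{sec:flow}

This section is not needed for either of the two bounds. The product rule gives
$\Div(pD)=r\Div(p_*D)+pg\psi$, so that the fluxes (\ref{JU}) are related by
\begin{equation}
\label{flux}
  J-rU=pg\big(h-\tfrac12\psi\big).
\end{equation}
The second assertion below is \cite[Theorem 5]{V}.

\begin{thm}
\label{th:eq}
If $\bE(|h|^2)<+\infty$, then equality holds in (\ref{main}) if and only if
$h=\frac12\psi$ everywhere. Whenever $h=\frac12\psi$, the PDF ratio satisfies
$U^\rT\nabla r=0$.
\end{thm}

\begin{proof}
The parallelogram law $|\psi|^2+|\psi-2h|^2=2|\psi-h|^2+2|h|^2$ turns (\ref{dev})
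into $\bE(|\psi|^2)+\bE(|\psi-2h|^2)\leqslant4\bE(|h|^2)$. This proves the first
assertion, since $p>0$ and $\psi-2h$ is continuous. If $h=\frac12\psi$, then
$J=rU$ by (\ref{flux}), and $0=\Div J=U^\rT\nabla r$.
\end{proof}

The relation (\ref{flux}) also shortens the analytic proof of (\ref{main}) if the
decay conditions of \cite{V} are kept. Since $\Div J=\Div U=0$,
\begin{equation}
\label{div}
  \Div(J\ln r-rU)=(J-rU)^\rT\nabla\ln r=\tfrac12p\,(|h|^2-|\psi-h|^2).
\end{equation}
Those conditions say that $J\ln r+\frac12pg\psi$ and $rU+\frac12pg\psi$ are
$o(|x|^{1-n})$ as $x\to\infty$, and so the same holds for their difference.
Integration of (\ref{div}) over expanding balls then gives equality in
(\ref{dev}), which is the identity of \cite[Lemma 2]{V}.

\section{Entropy Bound on the PDF Perturbation}
\label{sec:ent}

Now assume that, for some constants $\lambda,\mu>0$,
\begin{equation}
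\label{lammu}
  D(x)\succcurlyeq\lambda I_n,
  \qquad
  (\ln p_*)''(x)\preccurlyeq-\mu I_n,
  \qquad x\in\mR^n.
\end{equation}
In the notation of \cite{V}, let
\[
  K:=\frac1{\lambda\mu},
  \qquad
  \Psi(\theta):=\ln\bE_*\re^{\theta|h|^2},
  \qquad
  \theta_*:=\sup\{\theta\geqslant0:\Psi(\theta)<+\infty\},
\]
and $\nu(\theta):=\theta\Psi'(\theta)-\Psi(\theta)$ for $0<\theta<\theta_*$.

For a positive $C^1$ function $\varphi$ with $\bE_*\varphi<+\infty$, write
$\Ent(\varphi):=\bE_*(\varphi\ln(\varphi/\bE_*\varphi))$, so that
$\bD(p\|p_*)=\Ent(r)$. The Bakry-Emery theorem \cite{BE} (see also
\cite[Corollary 5.7.2]{BGL}) states that the second condition in (\ref{lammu})
implies $\Ent(\varphi)\leqslant\frac1{2\mu}\bE_*(\varphi|\nabla\ln\varphi|^2)$.
Together with the first condition, this gives
\begin{equation}
\label{LSI}
  \Ent(\varphi)\leqslant\frac K2\bE_*(\varphi|g^\rT\nabla\ln\varphi|^2).
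\end{equation}
If $\bE_*(\varphi|h|^2)<+\infty$, then Jensen's inequality for the logarithm of
$\re^{\theta|h|^2}/\varphi$, averaged over the PDF $p_*\varphi/\bE_*\varphi$, gives
\begin{equation}
\label{Jen}
  \theta\bE_*(\varphi|h|^2)\leqslant\Ent(\varphi)+\Psi(\theta)\bE_*\varphi.
\end{equation}

\begin{thm}
\label{th:ent}
Suppose (\ref{lammu}) holds. Then, for every $\theta>2K$ with
$\Psi(\theta)<+\infty$,
\begin{equation}
\label{ent}
  \bD(p\|p_*)\leqslant2K\bE(|h|^2)\leqslant\frac{2K\Psi(\theta)}{\theta-2K}.
\end{equation}
In particular, if $\theta_K\in(2K,\theta_*)$ solves
$(\theta-2K)\Psi'(\theta)=\Psi(\theta)$, then
\begin{equation}
\label{entK}
  \bD(p\|p_*)\leqslant2K\Psi'(\theta_K)=\nu(\theta_K).
\end{equation}
\end{thm}

\begin{proof}
First let $\bE(|h|^2)<+\infty$. With $\varphi=r$, the inequality (\ref{LSI}) and
Theorem~\ref{th:dev} give the first bound in (\ref{ent}), and then (\ref{Jen})
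gives
\[
  \theta\bE(|h|^2)\leqslant\bD(p\|p_*)+\Psi(\theta)
  \leqslant2K\bE(|h|^2)+\Psi(\theta).
\]
Rearranging proves the second bound, and setting $\theta=\theta_K$ yields
(\ref{entK}).

It remains to see that $\bE(|h|^2)$ is always finite here. For $\eps>0$, put
\[
  \beta:=\frac1{1+\eps r},
  \qquad
  \varphi:=\beta r\leqslant\min(r,1/\eps),
  \qquad
  c_\eps:=\bE(\beta|h|^2)=\bE_*(\varphi|h|^2).
\]
Then $\nabla\ln\varphi=\beta\nabla\ln r$, and $c_\eps$ is finite because
$\Psi(\theta)$ is. For the drift $\beta f+(1-\beta)f_h$, which is $C^1$ and grows at
most linearly, the mixture $(p_*+\eps p)/(1+\eps)$ has the divergenceless flux
$(U+\eps J)/(1+\eps)$ and is thus invariant. With this system taken as the nominal
one, (\ref{act}) has the noise drift $\beta h$ and the PDF ratio
$(1+\eps)\varphi$. Theorem~\ref{th:dev} for this pair and $0<\beta<1$ therefore
give
\[
  \bE_*(\varphi|g^\rT\nabla\ln\varphi|^2)
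  =\bE(\beta^3|\psi|^2)
  \leqslant\bE(|\beta\psi|^2)
  \leqslant4\bE(|\beta h|^2)
  \leqslant4c_\eps.
\]
Since $\bE_*\varphi\leqslant1$ and $\Psi(\theta)\geqslant0$, it follows from
(\ref{LSI}), (\ref{Jen}) that $(\theta-2K)c_\eps\leqslant\Psi(\theta)$. Finally,
$c_\eps\uparrow\bE(|h|^2)$ as $\eps\downarrow0$.
\end{proof}

The number $\theta_K$ is the one defined in \cite[Eqs.~(69), (70)]{V}, so that
(\ref{entK}) is \cite[Theorem 6]{V}. The derivation there goes through
\cite[Theorem 3]{V} and thus assumes $\bE(|h|^2)<+\infty$. Accordingly, the first
paragraph of the above proof already replaces it, and the second paragraph serves
only to remove this assumption.

\section{Illustration for Linear-Gaussian Dynamics}
\label{sec:lin}

Let $n=m=1$, $f(x)=-x/2$, $g=1$ and $h=c$, where $c\neq0$ is a constant. Then $p_*$
and $p$ are Gaussian with unit variance and means $0$ and $2c$, so that
$\ln r(x)=2cx-2c^2$ and
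\[
  \xi_t=2c(X_t-X_0)-cV_t-\tfrac12c^2t.
\]
The variance of $X_t-X_0$ and its covariance with $V_t$ both equal
$2(1-\re^{-t/2})$. Hence $\xi_t$ is Gaussian with mean $-c^2t/2$ and variance
$c^2t$, in agreement with (\ref{id}). Here $\psi=2h$, so that (\ref{main}) is an
equality. Also, $K=1$, $\Psi(\theta)=\theta c^2$ and $\bD(p\|p_*)=2c^2$. The first
inequality in (\ref{ent}) is thus an equality, and the second becomes one as
$\theta\to+\infty$.

\section{Conclusion}
\label{sec:conc}

In the setting of Section~\ref{sec:sys}, each of the two invariance properties
fixes one moment of the random variable (\ref{xi}), and comparing these moments at
small times gives the logarithmic Dirichlet form bound of \cite{V}. No control of
the PDF ratio at infinity is required. Under (\ref{lammu}) and finiteness of
$\Psi(\theta)$ for some $\theta>2K$, the relative entropy bound follows by solving
one linear inequality for the mean square of the noise drift.

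\end{document}
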